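\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,dsfont}
\newtheorem{Assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\begin{center}
{\Large \textbf{Necessary and sufficient conditions on the kernel for strong uniform consistency of $k$-nearest neighbors estimators, with exact rates}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We determine which bounded kernels make the $k$-nearest neighbors kernel estimators strongly uniformly consistent, and at what rate. Up to a modification on a null set, the density estimator is consistent if and only if the kernel is Riemann integrable and vanishes outside the unit ball. We then introduce an entropy functional of the kernel that bounds the uniform error of the density and regression estimators, with no variation or Vapnik--Chervonenkis condition. In dimension at least two, it gives the exact almost sure order of the error for every kernel with modulus of continuity $O(1/\log\log(1/\delta))$.

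\section{Introduction}

Theorems on the uniform convergence of kernel estimators always ask for some regularity of the kernel $K$. With a deterministic bandwidth, consistency was proved for kernels of bounded variation in \cite{nadaraya} and for Riemann integrable kernels in \cite{bertrand}. The sharp rates of \cite{gine,einmahl}, like the recent inequalities of \cite{portier}, require $K$ to generate a class of Vapnik--Chervonenkis (VC) type. For the $k$-nearest neighbors ($k$-NN) estimators, the theory started with \cite{devroye,moore} for the density and \cite{collomb} for the regression function. In particular, \cite{moore} showed that consistency carries over from deterministic bandwidths when $K$ decreases along rays. Uniform rates are available in dimension one \cite{mack} and for the uniform kernel \cite{jiang,zhao,bettinger}. All these conditions on $K$ are sufficient ones.

Bengono Mintogo, Nkou and Nkiet \cite{bnn} proposed to dispense with bounded variation. They state a polynomial rate for multivariate kernels that are bounded, even, decreasing along rays and subject to moment conditions. Their proof uses an exponential inequality for VC classes, although the VC property is not among their assumptions. This raises two questions. Which kernels give a uniformly consistent estimator? And what is the rate of a given kernel?

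We answer the first question in every dimension. We answer the second in dimension $p\geqslant2$, under an iterated logarithmic continuity condition: the stochastic error has the exact order
\[
\Theta_K(k_n)+\sqrt{\log(n)/k_n},
\]
where $\Theta_K$ is the value of a convex problem involving $K$ alone. The upper bound needs no continuity. We know of no earlier necessary and sufficient condition on the kernel for either question. It follows that the rate of \cite{bnn} fails for some of the kernels allowed there. It also follows that the $k$-NN estimator can converge arbitrarily slowly with a kernel for which the Parzen--Rosenblatt estimator has the classical rate.

Several ideas come from other fields. The link between Riemann integrability and families of translates is due to Talagrand \cite{talagrand}. Bounding a supremum by the information carried by the maximizer, scale by scale, is an idea of \cite{russo,asadi}. Nested entropy constraints like those defining $\Theta_K$ appear in \cite{bolthausen}, for a model with independence built into a tree. Here no such independence is given, and the main step is to extract it from the motion of the $k$-NN ball.

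Section \ref{est} introduces the estimators and $\Theta_K$. Section \ref{results} contains the assumptions and the theorems, which are proved in Section \ref{proofs}.

\section{The $k$-NN kernel estimators}\label{est}

Let $(X_i,Y_i)_{i\geqslant1}$ be independent copies of a pair $(X,Y)$ in $\R^p\times\R$. The law $\mu$ of $X$ has a density $f$. We write $r(x)=\E(Y|X=x)$ and $g=rf$. Throughout, $k_n$ is an integer, $b_n>0$, and
\[
k_n/\log n\to\infty,\qquad k_n/n\to0,\qquad b_n\to0.
\]
Let $R_n(x)$ be the Euclidean distance from $x$ to its $k_n$-th nearest neighbor among $X_1,\dots,X_n$. The estimators are
\[
\widehat f_n(x)=\frac1{nR_n(x)^p}\sum_{i=1}^nK\Big(\frac{X_i-x}{R_n(x)}\Big),\qquad
\widehat g_n(x)=\frac1{nR_n(x)^p}\sum_{i=1}^nY_iK\Big(\frac{X_i-x}{R_n(x)}\Big),
\]
and $\widehat r_n=\widehat g_n/\max(\widehat f_n,b_n)$. No density is bounded away from zero on all of $\R^p$, so we replace this hypothesis of \cite{bnn} by a restriction, where needed, to
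\[
\X=\{x:f(x)\geqslant c_0\},\qquad 0<c_0<\|f\|_\infty .
\]
By the \emph{pure noise model} we mean that $Y$ is a symmetric random sign independent of $X$, so that $r=0$.

Let $B$ be the open unit ball, $v_p$ its volume and $\lambda$ the uniform probability on $B$. The \emph{cells of level $j\geqslant0$} are the nonempty intersections of $B$ with the cubes $2^{-j}(z+[0,1)^p)$, $z\in\mathbb Z^p$. We denote by $K_{[j]}$ the function equal on each such cell to the $\lambda$-average of $K$ over it. For a finite Borel measure $Q$ on $B$, let $q_j$ equal $Q(I)/\lambda(I)$ on each cell $I$ of level $j$, and put
\[
H_j(Q)=\int\Phi(q_j)\,d\lambda,\qquad \Phi(t)=t\log t-t+1 .
\]
For a probability $Q$, this is its relative entropy at resolution $2^{-j}$. For $\kappa>0$, define
\begin{equation}\label{theta}
\Theta_K(\kappa)=\sup\Big\{\Big|\int K\,d(Q-\lambda)\Big| : Q(B)=1,\ H_j(Q)\leqslant\frac j\kappa\ \text{for all } j\geqslant0\Big\}.
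\end{equation}
The measures in \eqref{theta} are called \emph{admissible}; they may be singular. Informally, choosing $x$ to within $2^{-j}$ times the bandwidth provides about $j$ units of information, to be shared among $\kappa$ neighbors.

Finally, $K^*(u)$ and $K_*(u)$ are the limits, as $\delta\to0$, of the essential supremum and the essential infimum of $K$ on $u+\delta B$.

\section{Conditions and rates of uniform consistency}\label{results}

\subsection{Assumptions}

\begin{Assumption}\label{A1}
$K$ is Borel and integrable, $\int K=1$, and $G=\sup|K|<\infty$.
\end{Assumption}
\begin{Assumption}\label{A2}
$K(u)=0$ for $\|u\|>1$.
\end{Assumption}
\begin{Assumption}\label{A3}
$Y$ is bounded, and $f$ and $g$ are bounded and Lipschitz. For an integer $d\geqslant0$, their partial derivatives of order $d$ are Lipschitz, and the moments of $K$ of orders $1,\dots,d$ vanish.
\end{Assumption}
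\begin{Assumption}\label{A4}
For some $a>0$, $n^a\leqslant k_n\leqslant n^{1-a}$ when $n$ is large.
\end{Assumption}
\begin{Assumption}\label{A5}
The modulus $\omega_K(\delta)=\sup\{|K(u)-K(v)|:u,v\in B,\ \|u-v\|\leqslant\delta\}$ is $O(1/\log\log(1/\delta))$ as $\delta\to0$.
\end{Assumption}

\noindent The kernel may change sign, so it may have any order. Assumption \ref{A2} turns out to be necessary for consistency on $\R^p$. Assumption \ref{A4} covers the sequences used in \cite{bnn}. Assumption \ref{A5} allows a jump on the unit sphere, and serves only to make our two bounds meet.

\subsection{Main results}

A supremum over all $x$ can depend on the values of $K$ on a null set. In the first theorem, and only there, we therefore assume that $K_*\leqslant K\leqslant K^*$ everywhere. This can always be arranged by changing $K$ on a null set.

\begin{thm}\label{T1}
Let Assumption \ref{A1} hold, with $K_*\leqslant K\leqslant K^*$.
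\begin{itemize}
\item[(i)] One has $\sup_{\R^p}|\widehat f_n-f|\to0$ a.s. for every uniformly continuous density $f$ if and only if $K$ satisfies Assumption \ref{A2} and is Riemann integrable.
\item[(ii)] Under Assumption \ref{A2}, for every uniformly continuous density $f$,
\[
\sup_{\R^p}|\widehat f_n-f|\to\|f\|_\infty\max\Big\{\int(K^*-K),\int(K-K_*)\Big\}\quad a.s.
\]
\item[(iii)] Under Assumption \ref{A2}, $\sup_\X|\widehat r_n-r|\to0$ a.s. for all laws with $Y$ bounded and $f,g$ uniformly continuous if and only if $K$ is Riemann integrable.
\end{itemize}
\end{thm}

\noindent We turn to rates, and set
\[
\varrho_n=\Theta_K(k_n)+\sqrt{\frac{\log n}{k_n}}.
\]

\begin{thm}\label{T2}
Under Assumptions \ref{A1} to \ref{A3},
\begin{gather}
\sup_{x\in\R^p}\Big|\widehat g_n(x)-\int K(u)g(x+R_n(x)u)\,du\Big|=O_{a.s.}(\varrho_n),\label{stoch}\\
\sup_\X|\widehat f_n-f|+\sup_\X|\widehat g_n-g|=O_{a.s.}\Big(\Big(\frac{k_n}n\Big)^{\frac{d+1}p}+\varrho_n\Big).\label{full}
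\end{gather}
If $\varrho_n\to0$, then $\sup_\X|\widehat r_n-r|$ also satisfies the bound \eqref{full}.
\end{thm}

\noindent Our main result is the converse. It holds for each individual kernel and each individual density.

\begin{thm}\label{T3}
Let $p\geqslant2$, let $f$ be bounded and Lipschitz, and let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold.
\begin{itemize}
\item[(i)] There is $c>0$ such that, for any integers $0\leqslant J_n\leqslant2^{\sqrt{k_n/\log k_n}}$, almost surely for $n$ large,
\[
\sup_\X|\widehat f_n-f|\geqslant c\Big(\Theta_{K_{[J_n]}}(k_n)+\sqrt{\frac{\log n}{k_n}}\Big).
\]
\item[(ii)] If moreover Assumptions \ref{A3} and \ref{A5} hold and $(k_n/n)^{(d+1)/p}=O(\varrho_n)$, then almost surely
\[
0<\liminf_n\frac{\sup_\X|\widehat f_n-f|}{\varrho_n}\leqslant\limsup_n\frac{\sup_\X|\widehat f_n-f|}{\varrho_n}<\infty .
\]
In particular, the rate $\sqrt{\log(n)/k_n}$ then holds if and only if $\Theta_K(k_n)=O(\sqrt{\log(k_n)/k_n})$.
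\end{itemize}
Both statements also hold for $\sup_\X|\widehat r_n-r|$ in the pure noise model.
\end{thm}

\begin{remark}
The functional $\Theta_K$ lies between two explicit sums. With norms taken on $(B,\lambda)$, Lemma \ref{L1} gives
\begin{equation}\label{sums}
c\sum_{2\leqslant2^s\leqslant\kappa}2^{s/2}\|K_{[2^s]}-K_{[2^{s-1}]}\|_1\leqslant\sqrt\kappa\,\Theta_K(\kappa)\leqslant CG+C\sum_{1\leqslant2^s\leqslant\kappa}2^{s/2}\|K-K_{[2^s]}\|_\infty .
\end{equation}
Take $J_n=k_n=\lfloor n^{c_1}\rfloor$, $0<c_1<1$, in Theorem \ref{T3}(i). Then, without Assumption \ref{A5}, the classical rate forces $\|K-K_{[j]}\|_1=O(\sqrt{\log(j)/j})$. We do not claim that $\varrho_n$ is the exact order when $p=1$ or when Assumption \ref{A5} fails.
\end{remark}

\noindent Let $\mathcal K$ be the set of continuous, even, nonnegative kernels satisfying Assumptions \ref{A1} and \ref{A2}. Let $\mathcal K^\downarrow$ consist of those with $K(tu)\geqslant K(u)$ for all $u$ and all $t\in[0,1]$.

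\begin{thm}\label{T4}
Let $p\geqslant2$ and let Assumption \ref{A4} hold.
\begin{itemize}
\item[(i)] If $\omega_K(\delta)=O((\log(1/\delta))^{-\alpha})$ with $\alpha>0$, then $\Theta_K(k)$ is at most of order $k^{-\alpha}$, $k^{-1/2}\log k$ or $k^{-1/2}$, according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. For each $\alpha\leqslant1/2$, this order is attained by such a kernel in $\mathcal K^\downarrow$.
\item[(ii)] For every positive sequence $\epsilon_n\to0$, there is $K\in\mathcal K^\downarrow$ such that, for every bounded Lipschitz density, $\limsup_n\epsilon_n^{-1}\sup_\X|\widehat f_n-f|=\infty$ a.s.
\item[(iii)] There is also $K\in\mathcal K$ with the property in (ii) whose Parzen--Rosenblatt estimator $\widetilde f_n$, with bandwidth $(k_n/n)^{1/p}$, satisfies $\sup_{\R^p}|\widetilde f_n-\E\widetilde f_n|=O_{a.s.}(\sqrt{\log(n)/k_n})$ for every bounded density.
\end{itemize}
\end{thm}

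\begin{remark}
The kernels of $\mathcal K^\downarrow$ meet all the kernel conditions of \cite{bnn} with order one. By (ii), these conditions imply no rate at all when $p\geqslant2$, even on $\X$. By (iii), Theorem \ref{T3} is false for a deterministic bandwidth.
\end{remark}

\section{Proofs of the theorems}\label{proofs}

We write $k=k_n$. The positive constants $c,C$ may change from line to line. The probability space is complete, so suprema of Borel functions over a parameter are measurable, and a parameter at which a given level is exceeded can be selected measurably (\cite{kechris}, Theorems 18.1 and 21.10). We use the bounded differences inequality \cite{mcdiarmid}: if a function $W$ of at most $k$ independent variables changes by at most $D$ when one of them changes, then $P(|W-\E W|\geqslant t)\leqslant2\exp(-2t^2/(kD^2))$.

\subsection{Preliminary results}

\begin{lem}\label{L1}
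Let $K$ be a Borel function on $B$ with $|K|\leqslant G$, and let $\kappa\geqslant2$.
\begin{itemize}
\item[(i)] $K\mapsto\Theta_K(\kappa)$ is a seminorm, $\Theta_K(\kappa)\leqslant2G$, and $\Theta_K(\kappa/A)\leqslant A\Theta_K(\kappa)$ for $A\geqslant1$.
\item[(ii)] If $K$ is Riemann integrable, then $\Theta_K(\kappa)\to0$ as $\kappa\to\infty$.
\item[(iii)] The inequalities \eqref{sums} hold with absolute constants.
\item[(iv)] Let $Q\geqslant\lambda/2$ be a finite measure and $L\geqslant0$ an integer. Then $\widetilde Q=Q/q_L$ is a probability, $H_j(\widetilde Q)=0$ for $j\leqslant L$, $H_j(\widetilde Q)\leqslant2H_j(Q)$ for all $j$, and $\|Q-\widetilde Q\|_{TV}\leqslant C(\sqrt{H_L(Q)}+H_L(Q))$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.} In (i), the last claim follows from the convexity inequality $H_j(\lambda+(Q-\lambda)/A)\leqslant H_j(Q)/A$, and the others are clear.

For an admissible $Q$, Pinsker's inequality gives $\|q_j-1\|_1\leqslant\sqrt{2j/\kappa}$. Enclose $K$ between its lower and upper step functions $K_j^-$ and $K_j^+$ of level $j$. Then $\Theta_K(\kappa)\leqslant\|K_j^+-K_j^-\|_1+G\sqrt{2j/\kappa}$, which proves (ii).

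For (iii), let $\Delta_s=K_{[2^s]}-K_{[2^{s-1}]}$ and $2^S\leqslant\kappa<2^{S+1}$. The upper bound follows from $K=K_{[1]}+\sum_{s=1}^S\Delta_s+(K-K_{[2^S]})$, Pinsker's inequality and $\|\Delta_s\|_\infty\leqslant\|K-K_{[2^{s-1}]}\|_\infty$. For the lower bound, put
\[
h_s=\operatorname{sgn}\Delta_s-(\operatorname{sgn}\Delta_s)_{[2^{s-1}]},\qquad q=1+\frac1{16}\sum_{s=1}^S\sqrt{2^s/\kappa}\;h_s .
\]
This is a probability density with respect to $\lambda$. Only the terms with $2^{s-1}<j$ contribute to $q_j$, so $H_j(q\lambda)\leqslant\|q_j-1\|_\infty^2\leqslant j/\kappa$. Finally, $\int Kh_s\,d\lambda=\|\Delta_s\|_1$.

For (iv), if $j>L$, then $H_j(Q)-H_L(Q)=\int q_L\Phi(q_j/q_L)\,d\lambda\geqslant H_j(\widetilde Q)/2$. Moreover $\|Q-\widetilde Q\|_{TV}=\|q_L-1\|_1$ and $\Phi(t)\geqslant c\min(|t-1|,|t-1|^2)$. \hfill$\square$

\bigskip
\noindent The next lemma takes the place of the inequalities for VC classes.

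\begin{lem}\label{L2}
Let $K$ be Borel and vanish outside $B$, with $|K|\leqslant1$. Assume $|Y|\leqslant1$, $f\leqslant M$ and $2\leqslant\log n\leqslant\kappa\leqslant n$. Put $F_h(x)=(nh^p)^{-1}\sum_{i\leqslant n}Y_iK((X_i-x)/h)$. With probability at least $1-5n^{-4}$,
\[
\sup_{x\in\R^p,\ nh^p\geqslant\kappa}|F_h(x)-\E F_h(x)|\leqslant C\Big(\Theta_K(\kappa)+\sqrt{\frac{\log n}\kappa}\Big),
\]
where $C$ depends only on $p$ and $M$.
\end{lem}

\noindent\textbf{Proof.} \emph{Reduction.} The variable $\mu(X_i+\|X_i-X_l\|B)$ is uniform on $[0,1]$ for $i\neq l$. Hence, with probability at least $1-n^{-4}$, no ball $x+hB$ with $\mu(x+3hB)\leqslant n^{-6}$ contains two observations. For these balls, and also when $h>n$, both $|F_h(x)|$ and $|\E F_h(x)|$ are at most $1/\kappa$.

Let $\mathcal P$ be the set of remaining pairs $(x,h)$. They satisfy $1/n\leqslant h\leqslant n$ and $\mu(x+3nB)>n^{-6}$, so their centers lie in at most $n^6$ balls of radius $6n$. Thus $\mathcal P$ has an $\eta$-net of at most $(n/\eta)^C$ points, for each $\eta\leqslant1$.

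Splitting $Y$ into its positive and negative parts, and considering $K$ and $-K$, we are left with four one-sided bounds in which $0\leqslant Y\leqslant1$. Put $N_h=nMv_ph^p$ and define a positive measure on $B$ by
\[
\nu_{x,h}(du)=\frac1{N_h}\sum_{i=1}^nY_i\,\delta_{(X_i-x)/h}(du)+\Big(1-\frac{g(x+hu)}M\Big)\lambda(du).
\]
Then $F_h(x)-\E F_h(x)=Mv_p\int K\,d(\nu_{x,h}-\lambda)$. Suppose that the event $\mathcal E=\{\sup_{\mathcal P}\int K\,d(\nu_{x,h}-\lambda)>t\}$ has probability at least $n^{-4}$. We must bound $t$. On $\mathcal E$, select a pair $(x^*,h^*)$ at which $t$ is exceeded, and set
\[
Q=\tfrac12\lambda+\tfrac12\E(\nu_{x^*,h^*}\mid\mathcal E),\qquad\text{so that}\qquad\int K\,d(Q-\lambda)\geqslant t/2 .
\]

\emph{Entropy of $Q$.} Let $\ell=\lceil\log n\rceil$ and fix $j$. Put $\psi=\log q_j$ on $B$ and $\psi=0$ elsewhere. A dyadic cube of level $j$ that meets $B$ has a vertex of squared norm at most $1-4^{-j}$, so each cell has measure at least $c4^{-jp}$. As $Q(B)\leqslant Cn$, we get $|\psi|\leqslant C(j+\ell)$.

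For a bounded function $\varphi$, let $\Lambda(\varphi)=\sum_iY_i\varphi(X_i)-n\int(e^\varphi-1)g$. Since $e^{y\varphi}\leqslant1+y(e^\varphi-1)$ for $y\in[0,1]$, we have $\E e^{\Lambda(\varphi)}\leqslant1$. With $\psi_{x,h}=\psi((\cdot-x)/h)$, the inequality $\psi\leqslant e^\psi-1$ gives
\begin{equation}\label{lam}
\int\psi\,d\nu_{x,h}-\int(e^\psi-1)\,d\lambda\leqslant\Lambda(\psi_{x,h})/N_h .
\end{equation}
For all $(x,h)$ within $\eta$ of a given point of the net, the functions $\psi_{x,h}$ coincide outside one set of volume at most $C\eta2^jn^p$, a neighborhood of the rescaled cell boundaries. Let $\bar\psi$ equal their common value outside this set and $\sup\psi$ on it. Take $\eta=e^{-C(j+\ell)}$ with $C$ large. Then $n\int(e^{\bar\psi}-e^{\psi_{x,h}})g\leqslant1$, so $\Lambda(\psi_{x,h})\leqslant\Lambda(\bar\psi)+1$. There are at most $e^{C(j+\ell)}$ functions $\bar\psi$, and Jensen's inequality yields
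\[
\E\Big(\max_{\bar\psi}\Lambda(\bar\psi)^+\,\Big|\,\mathcal E\Big)\leqslant\log\frac{1+e^{C(j+\ell)}}{P(\mathcal E)}\leqslant C(j+\ell).
\]
Apply \eqref{lam} at $(x^*,h^*)$, and use $N_h\geqslant c\kappa$ and $\int\psi\,d\lambda\leqslant\int(e^\psi-1)\,d\lambda$. We obtain
\[
H_j(Q)=\int\psi\,dQ-\int(e^\psi-1)\,d\lambda\leqslant C(j+\ell)/\kappa .
\]

\emph{Conclusion.} Lemma \ref{L1}(iv), with $L=\ell$, gives a probability $\widetilde Q$ with $H_j(\widetilde Q)\leqslant Cj/\kappa$ for all $j$ and $\|Q-\widetilde Q\|_{TV}\leqslant C\sqrt{\ell/\kappa}$. By Lemma \ref{L1}(i), $t\leqslant C\Theta_K(\kappa)+C\sqrt{\ell/\kappa}$. \hfill$\square$

\bigskip
\noindent We record three facts for a uniformly continuous, hence bounded, density $f$.

First, $\Theta_{\one_B}=0$. By Lemma \ref{L2} and the Borel--Cantelli lemma, for each $c>0$, almost surely
\begin{equation}\label{count}
\#\{i\leqslant n:X_i\in x+hB\}=n\mu(x+hB)+o(nh^p)
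\end{equation}
uniformly in $x$ and in $nh^p\geqslant ck$. Consequently, almost surely,
\begin{equation}\label{radius}
\inf_{\R^p}nR_n^p\geqslant ck\ \text{ for $n$ large},\qquad \sup_\X|nv_pR_n^pf/k-1|\to0 .
\end{equation}

Second, almost surely no sphere contains more than $p+1$ observations. By \eqref{radius}, setting $K=0$ on the unit sphere changes $\widehat f_n$ and $\widehat g_n$ by $O(1/k)$ uniformly. We do so whenever Assumption \ref{A2} holds. In that case \eqref{radius} also gives $\sup|\widehat f_n|\leqslant C$, so that
\begin{equation}\label{ratio}
|\widehat r_n-r|\geqslant c|\widehat g_n|\quad\text{in the pure noise model.}
\end{equation}

Third, fix $x_0$ and condition on its $k$-th neighbor being $x_0+R\theta$, with $\|\theta\|=1$. The $k-1$ closer observations can be written $x_0+RU_i$, where the $U_i$ are i.i.d. with a law $P_R$ on $B$ whose density is proportional to $f(x_0+Ru)$. The $n-k$ farther ones are i.i.d. from $\mu$ conditioned on the exterior of the ball.

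\subsection{Proof of Theorem \ref{T1}}

The following lemma shows that an arbitrarily small move of $x$ can bring all the neighbors to nearly extremal values of $K$. Write $U_i(x)=(X_i-x)/R_n(x)$.

\begin{lem}\label{L3}
Let $K$ be a bounded Borel function vanishing outside $B$. Fix $n>k\geqslant2$, $x_0\in\R^p$ and signs $\varepsilon_1,\dots,\varepsilon_n$. Almost surely,
\[
\lim_{\delta\to0}\ \sup_{\|x-x_0\|<\delta}\ \sum_i\varepsilon_iK(U_i(x))\geqslant\sum_{i:\,U_i(x_0)\in B}(\varepsilon_iK)^*(U_i(x_0)).
\]
\end{lem}

\noindent\textbf{Proof.} Put $L_i=\varepsilon_iK$. After conditioning and relabelling, $Z=(X_i-x_0)_{i\leqslant n}$ has a density on the open set
\[
\mathcal O=\{z:\|z_i\|<\|z_k\|<\|z_l\|\text{ for }i<k<l\}.
\]
Let $u_i(z)=z_i/\|z_k\|$. Fix $j<k$ and $\epsilon>0$. We claim that any $Z$ with a density on $\mathcal O$ has a random translate $Z'=Z-(x,\dots,x)$, again with a density on $\mathcal O$, such that with probability at least $1-\epsilon$:
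\begin{itemize}
\item $\|x\|<\epsilon$ and $L_j(u_j(Z'))>L_j^*(u_j(Z))-\epsilon$;
\item for $i<k$, $i\neq j$, the values of $L_i\circ u_i$ and $L_i^*\circ u_i$ change by less than $\epsilon$.
\end{itemize}
Applying the claim for $j=1,\dots,k-1$ in turn, and letting $\epsilon\to0$, proves the lemma.

For $u\in B$ and $w\neq0$, the equation $\|Ru+w\|=R$ has exactly one positive root, which is smooth in $(u,w)$. Hence $u_j$ and the differences $(z_i-z_j)_{i\neq j}$ are smooth coordinates on $\{\|z_j\|<\|z_k\|\}$. Given $Z$, draw $V$ uniformly from
\[
\{v\in B:\|v-u_j(Z)\|<\delta,\ L_j(v)>L_j^*(u_j(Z))-\epsilon\},
\]
a set of positive measure. Replace the coordinate $u_j$ by $V$ and keep the differences. The result $Z'$ is a translate of $Z$, and it has a density by Fubini's theorem. As $\delta\to0$, we have $x\to0$ and $P(Z'\in\mathcal O)\to1$. When $Z'\notin\mathcal O$, we keep $Z$ instead.

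It remains to check the second property. We have $u_i(Z')=(Z_i-x)/\|Z_k-x\|$, and $x$ depends only on $(Z_j,Z_k,V)$. Suppose first that $Z$ is standard Gaussian conditioned on $\|Z_j\|<\|Z_k\|$, so that $Z_i$ is independent of this triple. Translations and dilations act continuously on $L^1_{loc}$. Therefore $\varphi(u_i(Z'))-\varphi(u_i(Z))\to0$ in probability, for every bounded Borel function $\varphi$. This convergence survives an absolutely continuous change of the law of $Z$, which proves the claim. \hfill$\square$

\bigskip
\noindent\emph{Sufficiency.} Let $L$ be a Riemann integrable function vanishing outside $B$, and let $\widehat g_n^L$ be the estimator built on $L$. We show that
\begin{equation}\label{riem}
\sup_{\R^p}\Big|\widehat g_n^L-g\int L\Big|\to0\quad a.s.
\end{equation}
Fix $\delta>0$, and let $\omega_f,\omega_g$ be the moduli of continuity of $f,g$. Where $R_n(x)\leqslant\delta$, the error is at most $C\omega_g(\delta)+o(1)$, by \eqref{radius}, Lemma \ref{L2} and Lemma \ref{L1}(ii). Where $R_n(x)>\delta$, we have $|\widehat g_n^L(x)|\leqslant Ck/(n\delta^p)$. There, \eqref{count} gives $\mu(x+\delta B)=o(1)$, so $|g(x)|\leqslant Cf(x)\leqslant C\omega_f(\delta)+o(1)$. This proves \eqref{riem}, and with it sufficiency in (i) and (iii).

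\medskip
\noindent\emph{Proof of (ii).} Since $K_*\leqslant K\leqslant K^*$, the upper and lower Darboux integrals of $K$ are $\int K^*$ and $\int K_*$. Applying \eqref{riem}, with $Y=1$, to upper and lower step functions of $K$ gives the required bound on the limit superior.

Conversely, let $x_0$ maximize $f$. By Lemma \ref{L3} and the continuity of $R_n$ and $f$,
\[
\sup_{\R^p}(\widehat f_n-f)\geqslant\frac1{nR_n(x_0)^p}\sum_{i<k}K^*(U_i)-f(x_0).
\]
As $R\to0$, $P_R\to\lambda$ in total variation. By Hoeffding's inequality, applied conditionally, and by \eqref{radius}, the right side tends a.s. to $f(x_0)\int(K^*-K)$. The same argument for $-K$ completes (ii).

\medskip
\noindent\emph{Necessity in (iii).} In the pure noise model, the same argument with $\varepsilon_i=Y_i$ gives $\liminf\sup_\X\widehat g_n\geqslant\frac12f(x_0)\int(K^*-K_*)$. This is positive unless $K$ is Riemann integrable, and \eqref{ratio} concludes.

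\medskip
\noindent\emph{Necessity in (i).} By (ii), it suffices to derive Assumption \ref{A2}. Take a smooth density $f$ whose support is compact and at distance exactly $1$ from the origin. Then $R_n(0)\to1$, and the $k$ nearest observations contribute $O(k/n)$ to $\widehat f_n(0)$. Chebyshev's inequality for the others, given $R_n(0)$, shows that $\widehat f_n(0)\to\int Kf$ in probability. Consistency therefore forces $\int Kf=0$. The same holds for $(f+f_1)/2$, where $f_1$ is any smooth density with compact support in $\{\|u\|>1\}$. Hence $K=0$ almost everywhere on this open set, and then everywhere on it because $K_*\leqslant K\leqslant K^*$. \hfill$\square$

\subsection{Proof of Theorem \ref{T2}}

By \eqref{radius}, Lemma \ref{L2} with $\kappa=ck$ applies to $h=R_n(x)$ for all $x$ at once. With Lemma \ref{L1}(i), this gives \eqref{stoch}. Taylor's formula and the vanishing moments give $|\int K(u)g(x+hu)\,du-g(x)|\leqslant Ch^{d+1}$, and $R_n^p\leqslant Ck/n$ on $\X$. This proves \eqref{full} for $\widehat g_n$, and the choice $Y=1$ proves it for $\widehat f_n$. If $\varrho_n\to0$, then $\widehat f_n\geqslant c_0/2>b_n$ on $\X$ for $n$ large. On that set,
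\[
|\widehat r_n-r|\leqslant2c_0^{-1}\big(|\widehat g_n-g|+|r|\,|\widehat f_n-f|\big),
\]
and $r$ is bounded. \hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

Suppose that $x_0$ is moved to $x_0+Ry$ and that $x_0+R\theta$ remains the $k$-th neighbor. A rescaled position $u$ then becomes
\[
T_yu=\frac{u-y}{\|\theta-y\|}.
\]
We first show that these maps decorrelate fine oscillations. This is the only place where $p\geqslant2$ is needed. The Fourier computation is the one behind Calder\'on's reproducing formula.

\begin{lem}\label{L4}
Let $p\geqslant2$ and $\gamma_0=1/(6p)$. Let $\varphi,\psi$ be Borel functions bounded by $1$ and vanishing outside $B$. If one of them has integral zero on each cube of a grid of side $\delta\leqslant1$, then
\[
\iint_{\|y\|,\|y'\|\leqslant1/4}\Big|\int_{\R^p}\varphi(T_yu)\psi(T_{y'}u)\,du\Big|\,dy\,dy'\leqslant C\delta^{\gamma_0},
\]
where $C$ depends only on $p$.
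\end{lem}

\noindent\textbf{Proof.} By symmetry, let $\psi$ be the function with zero integrals. Put $F(\tau,z)=\int\varphi(v)\psi(\tau v+z)\,dv$. By Plancherel's theorem,
\[
\int_{1/2}^2\int F(\tau,z)^2\,dz\,d\tau=\int|\widehat\psi(\xi)|^2\int_{1/2}^2|\widehat\varphi(-\tau\xi)|^2\,d\tau\,d\xi .
\]
We have $|\widehat\psi(\xi)|\leqslant C\delta\|\xi\|$, so the region $\|\xi\|\leqslant N$ contributes at most $C\delta^2N^2$. The restriction of $\widehat\varphi$ to a line through $0$ is the Fourier transform of a marginal of $\varphi$, which is bounded and supported in $[-1,1]$. Hence the inner integral is at most $C/\|\xi\|$, and the region $\|\xi\|>N$ contributes at most $C/N$. With $N=\delta^{-2/3}$, the total is at most $C\delta^{2/3}$.

Write $\theta-y=\rho w$ and $\theta-y'=\rho'w'$ in polar coordinates, and let $\tau=\rho/\rho'$. The substitution $v=T_yu$ turns the integral over $u$ into $\rho^pF(\tau,w'-\tau w)$. It thus suffices to bound $\E|F(\tau,z)|$, where $z=w'-\tau w$, and $\tau,w,w'$ are independent and uniform on $[1/2,2]$ and on the sphere.

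The variable $t=\langle w,w'\rangle$ has density $c(1-t^2)^{(p-3)/2}$, so $P(|t|>1-\epsilon)\leqslant C\sqrt\epsilon$. Given $\tau$, the law of $z$ is rotation invariant and $\|z\|^2=1+\tau^2-2\tau t$. On $\{|t|\leqslant1-\epsilon\}$, we have $\|z\|^2\geqslant\epsilon$ and the density of $t$ is at most $C\epsilon^{-1/2}$. So on this event $z$ has a density at most $C\epsilon^{-p}$. By the Cauchy--Schwarz inequality, $\E|F|\leqslant C(\sqrt\epsilon+\epsilon^{-p/2}\delta^{1/3})$. Take $\epsilon=\delta^{1/(3p)}$. \hfill$\square$

\bigskip
\noindent The next lemma says that a fixed proportion of any admissible distortion of finite depth is produced by some small move $y$.

\begin{lem}\label{L5}
Let $p\geqslant2$ and $A\geqslant2$, and let $K$ be Borel, vanish outside $B$ and satisfy $|K|\leqslant G$. For $k$ large, $J\leqslant2^{\sqrt{k/\log k}}$ and $\|\theta\|=1$, there are a sign $\sigma$ and a finite set $\Gamma\subset\{\|y\|\leqslant k^{-A}\}$ with the following property. If $m\leqslant k$ and $V_1,\dots,V_m$ are i.i.d. with law $\lambda$, then
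\[
\E\max_{y\in\Gamma}\sigma\sum_{i=1}^m\big(K(T_yV_i)-K(V_i)\big)\geqslant cm\,\Theta_{K_{[J]}}(k)-C\sqrt{k\log k}.
\]
The constants and the threshold for $k$ depend only on $p$, $A$ and $G$.
\end{lem}

\noindent\textbf{Proof.} Let $\gamma_1=\gamma_0/(16p)$, and let $e_0$ be an integer with $\gamma_12^{e_0}\geqslant2$. Put
\[
\gamma_2=\frac{\gamma_0}{2^{e_0+6}},\qquad\gamma=\frac{\gamma_2}4,\qquad\beta=\frac\gamma{4e},\qquad\eta=\frac\gamma{4\log k},\qquad S=\Big\lceil\sqrt{k/\log k}\Big\rceil .
\]
We use the levels $j_s=2^sj_0$, $0\leqslant s\leqslant S$, where $j_0=\lceil A'\log k\rceil$. The constant $A'$ is large in terms of $p$ and $A$; in particular $\eta j_0\geqslant p+1$. Note that $j_S\geqslant J$.

\medskip
\noindent\emph{Step 1: a regular distortion.} We construct, after replacing $K$ by $-K$ if necessary, a probability $Q=q\lambda$ such that:
\begin{itemize}
\item[(a)] $q=q_{j_S}\geqslant1/2$, $q_{j_0}=1$, and $q=1$ on the cells of level $j_0$ that come within $1/k$ of the unit sphere;
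\item[(b)] $H_j(Q)\leqslant\beta j/k$ and $q_j\leqslant e^{2\eta j}$ for all $j\geqslant j_0$;
\item[(c)] $\int K\,d(Q-\lambda)\geqslant c\,\Theta_{K_{[J]}}(k)-C\sqrt{\log(k)/k}$.
\end{itemize}
Start from an admissible $Q$ with $\int K_{[J]}\,d(Q-\lambda)\geqslant\Theta_{K_{[J]}}(k)/2$. Replace it by $q_J\lambda$, which is admissible and satisfies the same inequality with $K$ in the integral. Average it with $\lambda$, apply Lemma \ref{L1}(iv) with $L=j_0$, and replace the resulting measure $\widetilde Q$ by $\lambda+\beta(\widetilde Q-\lambda)$. Then set $q=1$ on the cells described in (a), whose total measure is $O(1/k)$. Everything now holds except the bound on $q_j$.

Let $\tau$ be the first $j\in(j_0,j_S]$ with $\log q_j>\eta j+1$, and $\tau=\infty$ if there is none. When $\tau<\infty$, we have $\Phi(q_\tau)\geqslant\eta\tau q_\tau$. By optional stopping for the $\lambda$-martingale $(q_j)$,
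\[
Q(j_{s-1}<\tau\leqslant j_s)\leqslant\frac{H_{j_s}(Q)}{\eta j_{s-1}}\leqslant\frac{2\beta}{\eta k},\qquad\text{so}\qquad Q(\tau<\infty)\leqslant C\sqrt{\frac{\log k}k}.
\]
Replace $q$ by $q_{\min(\tau,j_S)}$. This preserves (a) and (c), and does not increase the entropies. The cells on which stopping occurs lie in full cubes of level $j_0$, so $q_\tau\leqslant2^pq_{\tau-1}$. Hence the new densities satisfy $\log q_j\leqslant\eta j+1+p\leqslant2\eta j$, and (b) holds. We extend $q$ and the $q_j$ by $1$ outside $B$.

\medskip
\noindent\emph{Step 2: a typical event.} Let $\mathcal G$ be the set of $(v_1,\dots,v_m)$ such that
\[
\sum_iK(v_i)\geqslant m\int K\,dQ-2G\sqrt k\quad\text{and}\quad\prod_iq_{j_s}(v_i)\leqslant e^{\gamma j_s}\ \ (1\leqslant s\leqslant S).
\]
Fix $j=j_s$ and let $t=1/(2\eta j)\leqslant1$. Comparing second derivatives gives $z^{1+t}-1-(1+t)(z-1)\leqslant2et\,\Phi(z)$ for $0<z\leqslant e^{1/t}$. By (b), $\int q_j^t\,dQ\leqslant1+t\gamma j/(2k)$. Markov's inequality then gives
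\[
Q^{\otimes m}\Big(\prod_iq_j(v_i)>e^{\gamma j}\Big)\leqslant e^{-t\gamma j/2}=1/k .
\]
With Chebyshev's inequality for the first condition, $Q^{\otimes m}(\mathcal G)\geqslant3/4-S/k\geqslant2/3$.

\medskip
\noindent\emph{Step 3: a tree of nearly independent moves.} Consider a rooted tree of depth $S$ in which each node of depth $s-1$ has $\lceil2^{\gamma_2j_s}\rceil$ children. It has at most $2^{4\gamma_2j_s}$ nodes of depth $s$. Attach to each node of depth $s\geqslant1$ an independent vector, uniform on $2^{-\gamma_1j_s}B$. The \emph{position} of a node is the sum of the vectors along its branch. Let $\Gamma$ be the set of positions of the leaves. They are almost surely distinct, and have norm at most $k^{-A}$ if $A'$ is large.

Two leaves \emph{split at $s$} if their branches first differ at depth $s$. Put $w_s=q/q_{j_s}$. We show that the vectors can be fixed so that, for $V$ with law $\lambda$,
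\begin{equation}\label{indep}
\E\big(q(T_yV)\,w_s(T_{y'}V)\big)\leqslant1+1/k\quad\text{whenever $y,y'$ split at $s$.}
\end{equation}

Let $D_t=q_{j_t}-q_{j_{t-1}}$, so that $q-1=\sum_{t'\geqslant1}D_{t'}$ and $w_s-1=\sum_{t>s}D_t/q_{j_s}$. These two functions have integral zero. By (a), their compositions with the maps $T_y$ vanish outside $B$. Hence $\E q(T_yV)=\E w_s(T_{y'}V)=1$, and the left side of \eqref{indep} equals
\[
1+\frac1{v_p}\sum_{t'\geqslant1}\sum_{t>s}I_{s,t,t'}(y,y'),\qquad I_{s,t,t'}(y,y')=\int_{\R^p}D_{t'}(T_yu)\,\frac{D_t}{q_{j_s}}(T_{y'}u)\,du .
\]
Fix $s,t,t'$, and put $t^*=\max(t,t')>s$ and $j=j_{t^*}$. Both $D_{t'}$ and $D_t/q_{j_s}$ are step functions of level $j$ bounded by $2e^{2\eta j}$. One of them has integral zero on every cube of level $j/2$. For $k$ large, $e^{4\eta j}\leqslant2^{\gamma_0j/8}$.

Replace $y,y'$ by the positions of their ancestors of depth $\min(S,t^*+e_0)$. They move by at most $C2^{-2j}$, so $I_{s,t,t'}$ changes by at most $Ce^{4\eta j}2^j2^{-2j}\leqslant C2^{-\gamma_0j/8}$. Each such pair of ancestors has a joint density at most $C2^{2p\gamma_1j_s}\leqslant C2^{\gamma_0j/8}$, because of its two independent vectors at depth $s$. By Lemma \ref{L4}, the mean of $|I_{s,t,t'}|$ at this pair is at most
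\[
C\,2^{\gamma_0j/8}\,2^{\gamma_0j/8}\,2^{-\gamma_0j/2}=C2^{-\gamma_0j/4}.
\]
The number of such pairs is at most $2^{8\gamma_22^{e_0}j}=2^{\gamma_0j/8}$. So the maximum of $|I_{s,t,t'}|$, over all leaves that split at $s$, has mean at most $C2^{-\gamma_0j/8}$. The sum of these maxima over $s,t,t'$ has mean at most $C\sum_{t\geqslant1}t^22^{-\gamma_0j_t/8}$, which is below $v_p/k$ if $A'$ is large. Some realization therefore satisfies \eqref{indep}, and we fix it.

\medskip
\noindent\emph{Step 4: the second moment.} Let
\[
Z=\frac1{|\Gamma|}\sum_{y\in\Gamma}Z_y,\qquad Z_y=\one_{\mathcal G}(T_yV_1,\dots,T_yV_m)\prod_{i=1}^mq(T_yV_i).
\]
Under the probability with density $\prod_iq(T_yV_i)$, the $T_yV_i$ are i.i.d. Their law is within $C\|y\|$ of $Q$ in total variation, by (a). Step 2 thus gives $\E Z\geqslant2/3-Ck^{1-A}\geqslant1/2$.

By the definition of $\mathcal G$, $Z_{y'}\leqslant e^{\gamma j_s}\prod_iw_s(T_{y'}V_i)$ for every $s$. If $y,y'$ split at $s$, then \eqref{indep} gives $\E(Z_yZ_{y'})\leqslant e^{1+\gamma j_s}$. Since $w_S=1$, this bound also holds for $y=y'$ with $s=S$. For $s\geqslant2$, the proportion of pairs whose branches agree up to depth $s-1$ is at most $2^{-\gamma_2j_s/2}\leqslant e^{-\gamma j_s}$. Hence
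\[
\E Z^2\leqslant e\,(e^{\gamma j_1}+S)\leqslant k^C,\qquad P(Z>0)\geqslant\frac{(\E Z)^2}{\E Z^2}\geqslant k^{-C}.
\]
On $\{Z>0\}$, $\max_{y\in\Gamma}\sum_iK(T_yV_i)\geqslant m\int K\,dQ-2G\sqrt k$. By the bounded differences inequality, the mean of this maximum must be at least $m\int K\,dQ-C\sqrt{k\log k}$. Subtracting $m\int K\,d\lambda$ and using (c) proves the lemma. \hfill$\square$

\bigskip
\noindent We now prove the theorem. By \eqref{ratio}, it suffices to bound $E_n=\sup_\X|\widehat g_n-g|$ from below in two cases: $Y=1$, and the pure noise model. Statement (i) follows from a convex combination of the two inequalities
\begin{equation}\label{two}
E_n\geqslant c\,\Theta_{K_{[J_n]}}(k)-C\sqrt{\log(n)/k},\qquad E_n\geqslant c\sqrt{\log(n)/k},
\end{equation}
which we establish almost surely for $n$ large.

\medskip
\noindent\emph{First inequality.} Let $x_0$ maximize $f$, and condition on its $k$-th neighbor $x_0+R\theta$. By \eqref{radius}, we may suppose that $ck\leqslant nR^p\leqslant Ck$. Take $\sigma$ and $\Gamma$ from Lemma \ref{L5} with $A=3/a$, so that $\|y\|\leqslant n^{-3}$ on $\Gamma$. Put
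\[
W=\max_{y\in\Gamma}\sigma\sum_{i<k}Y_i\big(K(T_yU_i)-K(U_i)\big).
\]
For $n$ large, $P_R\geqslant\lambda/2$. So the law of $(U_i,Y_i)$ is a mixture $\frac14\lambda\otimes\delta_1+\frac34P'$. Since $f$ is Lipschitz, $T_y$ moves both $P_R$ and $\lambda$ by $O(n^{-3})$ in total variation. A term of the sum drawn from $P'$ therefore has mean $O(n^{-3})$, uniformly in $y$. Condition on the mixture labels, integrate out these terms by Jensen's inequality, and apply Lemma \ref{L5} to the others. This gives $\E W\geqslant ck\,\Theta_{K_{[J_n]}}(k)-C\sqrt{k\log k}$. By the bounded differences inequality, with conditional probability at least $1-n^{-2}$,
\[
W\geqslant ck\,\Theta_{K_{[J_n]}}(k)-C\sqrt{k\log n}.
\]

With conditional probability at least $1-Cn^{-2}$, no other observation lies at a distance from $x_0$ between $R(1-2n^{-3})$ and $R(1+2n^{-3})$. In that case every $x_0+Ry$, $y\in\Gamma$, has the same $k$-th neighbor and the same set of closer neighbors as $x_0$. Thus
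\[
\widehat g_n(x_0+Ry)=\frac1{nR^p\|\theta-y\|^p}\sum_{i<k}Y_iK(T_yU_i).
\]
For the maximizing $y$, we get $|\widehat g_n(x_0+Ry)-\widehat g_n(x_0)|\geqslant W/(nR^p)-Cn^{-3}$, whereas $g$ varies by $O(n^{-3})$ between these two points of $\X$. The Borel--Cantelli lemma gives the first inequality of \eqref{two}.

\medskip
\noindent\emph{Second inequality.} Choose at least $cn^a$ disjoint balls of $\mu$-measure $2k/n$, with centers $x_l\in\X$. Almost surely for $n$ large, each contains between $3k/2$ and $3k$ observations. Given these counts, the $\widehat g_n(x_l)$ are independent. It is then enough to show that each of them differs from $g(x_l)$ by more than $t=c\sqrt{\log(n)/k}$ with probability at least $n^{-a/4}$, when $c$ is small.

Suppose first that $YK(V)$ is not almost surely constant, where $V$ has law $\lambda$ and is independent of $Y$. Given also $R=R_n(x_l)$, the variable $nR^p\widehat g_n(x_l)$ is a sum of $k-1$ bounded i.i.d. terms whose variance is bounded below. The Berry--Esseen error is $O(n^{-a/2})$. So the sum deviates from its mean by $c\sqrt{k\log n}$ in each direction with probability at least $n^{-a/4}$. Since $nR^p\leqslant Ck$, one of the two directions gives the claim.

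Otherwise $Y=1$ and $K=1/v_p$ almost everywhere on $B$, so $\widehat f_n(x_l)=(k-1)/(nv_pR^p)$. Define $h_\pm$ by $(k-1)/(nv_ph_\pm^p)=f(x_l)\mp t$, and let $N_\pm$ count the observations in $x_l+h_\pm B$. An error of at most $t$ requires $N_-<k\leqslant N_+$. These binomial variables have variances of order $k$, and their means differ by $O(kt)$. By the Berry--Esseen theorem, one of the two inequalities fails with probability at least $n^{-a/4}$. This completes \eqref{two} and (i).

\medskip
\noindent\emph{Proof of (ii).} Take $J_n=\lfloor2^{\sqrt{k/\log k}}\rfloor$. By Assumption \ref{A5} and Lemma \ref{L1}(i),
\[
|\Theta_K(k)-\Theta_{K_{[J_n]}}(k)|\leqslant2\,\omega_K(\sqrt p\,2^{-J_n})\leqslant C/\log J_n\leqslant C\sqrt{\log(k)/k}.
\]
So (i) gives a lower bound $c\varrho_n$. The upper bound is Theorem \ref{T2}, which applies to $\widehat r_n$ because $\varrho_n\to0$ by Lemma \ref{L1}(ii). \hfill$\square$

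\subsection{Proof of Theorem \ref{T4}}

The upper bounds in (i) follow from \eqref{sums}, since $\|K-K_{[2^s]}\|_\infty\leqslant C2^{-\alpha s}$.

\medskip
\noindent\emph{A family of kernels.} Fix a smooth, even, nonzero function $\chi$ with compact support in $\{|u_1|>1/4,\ \|u\|<3/4\}$. Let $t(u)$ be either $u_2/u_1$ or $u_2$. For $s\geqslant2$, put $N_s=2^{3\cdot2^{s-2}}$ and $\varphi_s(u)=\chi(u)\cos(N_st(u))$. Given a summable sequence $a_s\geqslant0$, let $K$ be the kernel of integral one proportional to
\[
(1-\|u\|)^++\epsilon\sum_{s\geqslant2}a_s\varphi_s(u).
\]
For $\epsilon$ small, $K\in\mathcal K$. If $t(u)=u_2/u_1$, the cosines are constant along rays. The radial derivative of the second term is then smaller than $1$ for $\epsilon$ small, and $K\in\mathcal K^\downarrow$.

Put $\delta_s=2^{-2^{s-2}}$. Since $\varphi_s$ is $CN_s$-Lipschitz, $\|\varphi_s-(\varphi_s)_{[2^s]}\|_\infty\leqslant C\delta_s$. The function $t$ is linear in $u_2$, with slope at least $1$ in absolute value. Integration by parts in $u_2$ gives
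\[
\|(\varphi_s)_{[2^{s-1}]}\|_\infty\leqslant C2^{2^{s-1}}/N_s=C\delta_s,\qquad\int K\varphi_s\,d\lambda=c'a_s+O(1/N_s),
\]
where $c'>0$ does not depend on $s$. Averaging over cells is self-adjoint, so testing against $\varphi_s$ yields
\begin{equation}\label{incr}
\|K_{[2^s]}-K_{[2^{s-1}]}\|_1\geqslant ca_s-C\delta_s .
\end{equation}

\noindent\emph{End of (i).} Take $t(u)=u_2/u_1$ and $a_s=2^{-\alpha s}$. Then
\[
\omega_K(\delta)\leqslant C\delta+C\sum_sa_s\min(1,N_s\delta)\leqslant C(\log(1/\delta))^{-\alpha},
\]
and \eqref{sums} with \eqref{incr} gives the matching lower bounds.

\medskip
\noindent\emph{Proof of (ii).} Choose $n_1<n_2<\cdots$ such that $\epsilon_{n_i}\leqslant4^{-i}$ and the integers $s_i=\lfloor\log_2k_{n_i}\rfloor\geqslant i+2$ are distinct. Put $a_{s_i}=2^{-i}$, and $a_s=0$ for the other $s$. Apply Theorem \ref{T3}(i) with $J_n=k_n$, and apply \eqref{sums} to $K_{[k_n]}$, keeping only its last term. By \eqref{incr}, the error at $n=n_i$ is at least $c2^{-i}$ for $i$ large. This holds for both choices of $t$, and the first choice proves (ii).

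\medskip
\noindent\emph{Proof of (iii).} Take the same $a_s$, with $t(u)=u_2$, and let $h=(k/n)^{1/p}$. The Lipschitz term $(1-\|u\|)^+$ is handled by Lemma \ref{L2} and \eqref{sums}. For the others,
\[
\varphi_s\Big(\frac{X_i-x}h\Big)=\operatorname{Re}\Big[e^{-\mathrm iN_sx_2/h}\,e^{\mathrm iN_sX_{i,2}/h}\,\chi\Big(\frac{X_i-x}h\Big)\Big].
\]
The first factor has modulus one and does not depend on the observation. Apply Lemma \ref{L2} to the smooth kernel $\chi$, with the real and imaginary parts of the second factor as responses. It shows that the uniform deviation $W_s$ of the estimator built on $\varphi_s$ exceeds $C\sqrt{\log(n)/k}$ with probability at most $10n^{-4}$, where $C$ does not depend on $s$. Also $W_s\leqslant Cn$ always. Hence
\[
\E\sum_sa_s\big(W_s-C\sqrt{\log(n)/k}\big)^+\leqslant Cn^{-3}.
\]
By Markov's inequality and the Borel--Cantelli lemma, this sum is at most $1/n$ for $n$ large, almost surely. Therefore $\sum_sa_sW_s=O_{a.s.}(\sqrt{\log(n)/k})$. \hfill$\square$

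\begin{thebibliography}{99}
\bibitem{asadi} A.R. Asadi, E. Abbe and S. Verd\'u, 2018. Chaining mutual information and tightening generalization bounds. Adv. Neural Inf. Process. Syst. 31.
\bibitem{bnn} L. Bengono Mintogo, E.D.D. Nkou and G.M. Nkiet, 2025. Rates of strong uniform consistency for the $k$-nearest neighbors kernel estimators of density and regression function. C. R. Math. 363, 1035--1046. (Our comments refer to the arXiv version of August 2024.)
\bibitem{bertrand} M. Bertrand-Retali, 1978. Convergence uniforme d'un estimateur de la densit\'e par la m\'ethode du noyau. Rev. Roumaine Math. Pures Appl. 23, 361--385.
\bibitem{bettinger} J. Bettinger, F. Portier and A. Saumard, 2026. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
\bibitem{bolthausen} E. Bolthausen and N. Kistler, 2012. A quenched large deviation principle and a Parisi formula for a perceptron version of the GREM. In: Probability in Complex Physical Systems, Springer, 425--442.
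\bibitem{collomb} G. Collomb, 1980. Estimation de la r\'egression par la m\'ethode des $k$ points les plus proches avec noyau: quelques propri\'et\'es de convergence ponctuelle. Lecture Notes in Math. 821, 159--175.
\bibitem{devroye} L.P. Devroye and T.J. Wagner, 1977. The strong uniform consistency of nearest neighbor density estimates. Ann. Statist. 5, 536--540.
\bibitem{einmahl} U. Einmahl and D.M. Mason, 2005. Uniform in bandwidth consistency of kernel-type function estimators. Ann. Statist. 33, 1380--1403.
\bibitem{gine} E. Gin\'e and A. Guillou, 2002. Rates of strong uniform consistency for multivariate kernel density estimators. Ann. Inst. H. Poincar\'e Probab. Statist. 38, 907--921.
\bibitem{jiang} H. Jiang, 2017. Non-asymptotic uniform rates of consistency for $k$-NN regression. arXiv:1707.06261.
\bibitem{kechris} A.S. Kechris, 1995. Classical Descriptive Set Theory. Springer, New York.
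\bibitem{mack} Y.P. Mack, 1983. Rate of strong uniform convergence of $k$-NN density estimates. J. Statist. Plann. Inference 8, 185--192.
\bibitem{mcdiarmid} C. McDiarmid, 1989. On the method of bounded differences. In: Surveys in Combinatorics, Cambridge Univ. Press, 148--188.
\bibitem{moore} D.S. Moore and J.W. Yackel, 1977. Consistency properties of nearest neighbor density function estimators. Ann. Statist. 5, 143--154.
\bibitem{nadaraya} E.A. Nadaraya, 1965. On non-parametric estimates of density functions and regression curves. Theory Probab. Appl. 10, 186--190.
\bibitem{portier} F. Portier, 2026. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.
\bibitem{russo} D. Russo and J. Zou, 2020. How much does your data exploration overfit? Controlling bias via information usage. IEEE Trans. Inform. Theory 66, 302--323.
\bibitem{talagrand} M. Talagrand, 1982. Closed convex hull of set of measurable functions, Riemann-measurable functions and measurability of translations. Ann. Inst. Fourier 32, 39--69.
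\bibitem{zhao} P. Zhao and L. Lai, 2020. Analysis of KNN density estimation. arXiv:2010.00438.
\end{thebibliography}
\end{document}
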